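# The Price of Adapting to $d$-Separators in Batched Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm can incur less regret when an observed variable $d$-separates the action from the reward. If the separation may fail, this gain must be traded against worst-case regret. The trade-off is known for algorithms that receive feedback after every round. We determine it for experiments run in $B\ge2$ batches, up to a factor $O(B\log^{3/2}T)$. We assume $M\ge3$ context values, $K\ge 2M$ actions, and worst-case regret below a small constant times the horizon $T$. The result covers known context marginals, and also unknown marginals when only the rewards are batched. For $T\ge K^{2^B}$ it has two notable consequences. First, for every $B\geq3$, attaining the best regret under $d$-separation forces a worst-case regret larger by a factor of order $(K/M)^{3/4}$, and this exponent is sharp. Second, for every fixed $B\ge5$, fixing the batch sizes in advance can be polynomially worse than choosing them from the data. No such gap exists for ordinary minimax regret.

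## 1 Introduction

Suppose that an experimenter repeatedly chooses one of $K$ interventions and observes a reward together with an $M$-valued intermediate variable $Z$. If $Z$ $d$-separates the intervention from the reward, then data from one intervention are informative about the others. Given the distribution of $Z$ under each intervention, regret falls from order $\sqrt{KT}$ to $\tilde O(\sqrt{MT})$ [15]. The experimenter is rarely sure of the separation, however, and needs a guarantee that survives its failure.

Bilodeau, Wang, and Roy [2] formalized this problem using *conditionally benign* environments. They proved that no algorithm is minimax optimal both on these environments and on all environments. They also gave an algorithm, HAC-UCB, that attains the benign rate and has worst-case regret $\tilde O(T^{3/4})$. Liu, Attias, and Roy [14] then found the optimal trade-off: benign regret $R_1$ and worst-case regret $R_2$ lie on the curve $R_1R_2\approx KT$.

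Both algorithms reconsider the causal assumption after every round. Genetic screens and clinical trials typically allow only a few looks at the outcomes. How much adaptation remains possible with $B$ looks, and does it matter whether their times are fixed in advance?

**Contributions.** We prove a lower bound for every $B$ (Theorem 5.1) and match it up to $O(B\log^{3/2}T)$ (Theorem 4.1). The assumptions are $M\ge3$, $K\ge2M$, and $R_2$ at most a small constant times $T$. With known marginals, the achievable region is cut out by four explicit inequalities, one of which is $R_1R_2\ge KT$. For $T\ge K^{2^B}$ we obtain the following.

(a) At the best benign rate, the ratio $R_2/R_1$ is $(K/M)^{1/2}$ for two batches and $(K/M)^{3/4}$ for three or more, up to the factor above (Corollary 5.2). The sequential ratio is $K/M$.

(b) Fixed and data-dependent schedules have the same frontier for $B\le4$, and different frontiers for $B\ge5$ (Corollary 5.3).

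(c) If contexts arrive immediately and only rewards are batched, the same frontier is attained with no knowledge of the marginals. In the sequential problem, such ignorance removes the entire minimax benefit of a $d$-separator [14].

**Impact.** The lower bounds of [2, 14] use a violation of the causal assumption that the learner fails to detect. Batching creates a second obstruction, in which the learner may detect the violation and still pay for it. It has undersampled an action that the causal assumption called inferior, and it must commit to another batch before it can tell whether that action is slightly better or slightly worse than its rivals. A data-dependent schedule suffers this loss once. A fixed schedule must allow for it in every second batch.

## 2 Preliminaries

### 2.1 Problem Setting

Let $\mathcal A$ and $\mathcal Z$ be finite sets with $|\mathcal A|=K$ and $|\mathcal Z|=M$. **Throughout, $M\ge3$, $K\ge2M$, and $B\ge2$.** The symbols $c$ and $C$ denote positive universal constants.

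An *environment* $\nu$ assigns to each action $a$ a distribution $\nu_a$ of $(Z,Y)\in\mathcal Z\times[0,1]$. Playing $A_t$ on round $t$ produces a fresh draw $(Z_t,Y_t)\sim\nu_{A_t}$. Write $q_a$ for the marginal of $Z$, $\mu_a$ for the mean of $Y$, and $\Delta_a=\max_b\mu_b-\mu_a$. The *regret* is $\mathbb E\sum_{t\le T}\Delta_{A_t}$.

An environment is *conditionally benign*, or simply *benign*, if all the $\nu_a$ share one conditional law of $Y$ given $Z$ [2]. In that case $\mu_a=\langle q_a,\theta\rangle$, where $\theta(z)=\mathbb E[Y\mid Z=z]$.

A *$B$-batch policy*, possibly randomized, uses times $0=\tau_0\le\dots\le\tau_B=T$. The rewards of rounds $\tau_{j-1}+1,\dots,\tau_j$ are revealed at time $\tau_j$. A *flexible* policy chooses $\tau_j$ at time $\tau_{j-1}$. A *prescheduled* policy chooses all the times before seeing any data.

We consider two feedback models.

- **Known marginals.** The policy is given $q=(q_a)_{a\in\mathcal A}$. Contexts are revealed together with rewards.
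- **Early contexts.** The policy is not given $q$. Each $Z_t$ is revealed immediately, and later actions in the same batch may depend on it.

**Definition 2.1.** Fix a feedback model and a type of schedule. A pair $0<R_1\le R_2$ is *realizable* if some $B$-batch policy has regret at most $R_1$ in every benign environment and at most $R_2$ in every environment.

### 2.2 The Algorithm

Given targets $(R_1,R_2)$, define

$$
f(t)=\min\Big\{R_1\sqrt{t/M},\;R_2\sqrt{t/K}\Big\},\qquad g(t)=R_2\sqrt{R_1/K}\,(t/K)^{1/4}.
$$

Our algorithm, *Audited Elimination*, maintains a set $S$ of active actions. Each has a label $D_a\ge0$, and a positive label is the gap that the benign assumption predicts for $a$. The set $P=\{a\in S:D_a=0\}$ contains the actions that could still be optimal under that assumption.

Let $L=2\ln T$. Batch $j$ has a nominal size $s_j$, and we write $\delta_j=\sqrt{K/s_j}$.

**Algorithm 1 (Audited Elimination).** Start with $S=\mathcal A$, all labels zero, and $s_1=R_1$. Batch $j$ lasts $\lceil6s_j\rceil$ rounds, and play stops at round $T$.

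1. *Screen.* If $j\ge2$ and the test has not yet rejected, use the previous Pool step to give positive labels to some, but not all, actions in $P$. Truncate each new label at $8\sqrt L\,\delta_{j-1}$.
2. *Audit.* Play each $a\in S$ exactly $n_a=\lceil\min\{s_j,R_1/D_a\}/K\rceil$ times, where $R_1/0=\infty$. Let $\hat\mu_j(a)$ be the average of these rewards, and let $w_j(a)=\sqrt{L/n_a}$.
3. *Pool.* Play actions from $P$ to estimate $\theta$. Fill the rest of the batch with any action from $P$.
4. *Eliminate.* Remove from $S$ each $a$ with $\hat\mu_j(a)+w_j(a)<\max_{b\in S}[\hat\mu_j(b)-w_j(b)]$.
5. *Test.* Reject if $P$ is empty or some $a\in S$ has $D_a>8w_j(a)$. On rejection, set all labels to zero permanently.
6. *Resize.* If $j\ge2$ and either the policy is prescheduled or the test has just rejected, set $s_{j+1}=\min\{T,f(s_j),g(s_{j-1})\}$. Otherwise set $s_{j+1}=\min\{T,f(s_j)\}$.

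Only Screen and Pool depend on the feedback model, and they are specified in Appendix B.1. Each uses at most $2s_j$ rounds and plays only actions currently in $P$.

Informally, the audit spends about $R_1/K$ of predicted regret on each labelled action. The test rejects when an action survives an audit that would have removed it had its label been correct.

## 3 The Batched Frontier

Let $\sigma=2^{1-B}$ and

$$
W(k)=k\,(T/k)^{1/(2-\sigma)}.
$$

This is the usual $B$-batch rate for $k$ arms with bounded rewards. The type of schedule enters through a single exponent:

$$
h=\begin{cases}\min\{1,B-2\}&\text{flexible},\\[2pt] \frac43\big(1-4^{-\lfloor (B-1)/2\rfloor}\big)&\text{prescheduled},\end{cases}
\qquad\quad p=\frac{\sigma+h/2}{2-\sigma}.
$$

**Definition 3.1.** With known marginals, $\mathcal F$ is the set of pairs $0<R_1\le R_2$ satisfying

$$R_1R_2\ge KT,\tag{F1}$$

$$R_1\ge W(M),\tag{F2}$$

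$$R_1^{\,p}R_2^{\,1-p}\ge W(K),\tag{F3}$$

$$\big(R_1/W(M)\big)^{2-\sigma}\,(R_2/R_1)^h\ge (K/M)^{3h/4}.\tag{F4}$$

With early contexts, we additionally require

$$R_1\ge\sqrt{KT}.\tag{F5}$$

For small $B$, condition (F3) reads as follows.

| $B$ | Flexible | Prescheduled |
|---|---|---|
| 2 | $R_1R_2^2\ge KT^2$ | same |
| 3 | $R_1^3R_2^4\ge K^3T^4$ | same |
| 4 | $R_1^5R_2^{10}\ge K^7T^8$ | same |
| 5 | $R_1^9R_2^{22}\ge K^{15}T^{16}$ | $R_1^{11}R_2^{20}\ge K^{15}T^{16}$ |

As $B$ grows, $p$ tends to $1/4$ for flexible policies and to $1/3$ for prescheduled ones.

These inequalities describe how far $B$ batches can reach. Set $u_1=v_1=R_1$ and $v_2=u_2$, where

$$
u_j=f(u_{j-1})\quad(j\ge2),\qquad v_j=\min\{f(v_{j-1}),g(v_{j-2})\}\quad(j\ge3).
$$

Define the *reach* $H$ to be $u_2$ if $B=2$. For $B\ge3$, let

$$
H=\min\{u_B,\,g(u_{B-2})\}\quad\text{(flexible)},\qquad H=v_B\quad\text{(prescheduled)}.
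$$

**Lemma 3.2.** For $0<R_1\le R_2$, conditions (F2)–(F4) hold if and only if $T\le H$. Multiplying both $R_1$ and $R_2$ by $x>0$ multiplies $H$ by $x^{2-\sigma}$.

All proofs appear in the appendices.

## 4 Analysis of Audited Elimination

**Theorem 4.1.** Fix either feedback model and either type of schedule. Suppose that $(R_1,R_2)\in\mathcal F$ and $R_2\le T$. Then Algorithm 1 uses at most $B$ batches. Its regret is at most $CBR_1\log^{3/2}T$ in every benign environment and at most $CBR_2\log T$ in every environment.

**Remark 4.2.** Consider known marginals. Suppose that $\sqrt{MT}\le R_1\le R_2\le T/2$ and $R_1R_2\ge KT$. If $B\ge1+\log_2\log_2T$, then $(2R_1,2R_2)\in\mathcal F$. Thus $O(\log\log T)$ prescheduled batches attain the sequential frontier of [14] up to logarithmic factors.

## 5 Limits of Adaptivity

**Theorem 5.1.** Fix either feedback model and either type of schedule. If $(R_1,R_2)$ is realizable and $R_2\le2^{-14}T$, then $(CR_1,CR_2)\in\mathcal F$. The constant $C$ does not depend on $B$, $K$, $M$, or $T$.

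The map $f$ is the familiar restriction on the growth of batches, applied to each of the two classes of environments. The map $g$ comes from their interaction, as follows.

After $t$ rounds, a typical action's mean is known only to accuracy $\Delta=\sqrt{K/t}$. Let most actions share one context whose mean is $\Delta$ below the optimum. To respect $R_1$, the next batch can give a typical one of them only $R_1/(K\Delta)$ plays. Now let one such action violate the benign property and be nearly tied with the optimum. After that batch, its mean is known only to accuracy $\sqrt{K\Delta/R_1}$. This may be enough to expose the violation, but it does not resolve the tie. To respect $R_2$, the following batch must therefore end by time $R_2/\sqrt{K\Delta/R_1}=g(t)$.

**Corollary 5.2 (three-quarters law).** Let $T\ge K^{2^B}$, and fix either feedback model and either type of schedule. Put

$$
R^*=\begin{cases}(K/M)^{1/2}\,W(M)&\text{if }B=2,\\ (K/M)^{3/4}\,W(M)&\text{if }B\ge3.\end{cases}
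$$

The pair $(W(M),R^*)$, multiplied by $CB\log^{3/2}T$, is realizable. Conversely, for $x\ge1$, every realizable pair with $R_1\le xW(M)$ has $R_2\ge cR^*/x$.

**Corollary 5.3 (fixed schedules are suboptimal).** Let $B\ge5$ and $T\ge K^{2^B}$, and fix either feedback model. There is a pair $(R_1,R_2)$ such that:

- flexible policies realize $(xR_1,xR_2)$ with $x=CB\log^{3/2}T$;
- prescheduled policies realize $(xR_1,xR_2)$ only if $x\ge c(K/M)^{1/32}$.

Taking $T=K^{2^B}$ and $K\to\infty$, with $B$ and $M$ fixed, gives a polynomial separation.

## 6 Related Work

Causal bandits with known marginals were studied by Lattimore, Lattimore, and Reid [10] and Lu et al. [15]. The adaptation problem, and the strategy of trusting the benign property until a test rejects it, are due to Bilodeau et al. [2].

The closest result to ours is the sequential frontier of Liu et al. [14]. The necessity of (F1) and (F5) is theirs, as is the reduction to linear bandits used in our Pool step with known marginals. The argument behind (F1) is of the kind used by Lattimore [11]. Eldowa et al. [4] and Drazkowski et al. [3] obtain refined guarantees that assume the separation holds. None of these works limits the number of batches.

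The exponent $1/(2-2^{1-B})$ is due to Perchet et al. [16]. Gao et al. [7] treated many arms, under a different normalization of the gaps. They showed that fixed and data-dependent schedules have the same minimax regret, up to logarithmic factors and powers of $B$. Our one-step lemma, and our use of the first batch to overshoot a deterministic time, follow their approach. The two-step bound in Lemma C.4 is the main new ingredient. Batched elimination with optimal designs appears in [5]. Jiang and Ma [8] study another cost of adaptation under batching, caused by an unknown margin parameter in nonparametric bandits.

Intermediate observations have also been studied when rewards are delayed [6] or can be acquired on only some rounds [13]. Our Pool step for early contexts uses count-based bonuses, an idea familiar from reward-free exploration [9].

## 7 Discussion

With few batches, the constraint $R_1R_2\ge KT$ no longer describes the price of adapting to a $d$-separator. For $T\ge K^{2^B}$ it is implied by (F2), and the trade-off is governed by (F3) and (F4). The advantage of a flexible schedule has a small exponent, but it is simple to obtain: Algorithm 1 revises its schedule only once, when the test rejects.

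Our frontier is a worst case over marginals, and particular marginals may permit more. The lower bound uses three context values, so we have not determined the frontier for $M=2$. We have not optimized the logarithmic factors.

## A Proofs for Section 3 and Remark 4.2

Put $\alpha=R_1/\sqrt M$, $\beta=R_2/\sqrt K$, $F=\min\{\alpha,\beta\}$, and $G=R_2R_1^{1/2}K^{-3/4}$. Then $f(t)=Ft^{1/2}$ and $g(t)=Gt^{1/4}$. Hence $g=\Lambda\cdot(f\circ f)$ with $\Lambda=G/F^{3/2}$. Let $\lambda=\min\{1,\Lambda\}$. We claim that

$$
H=\lambda^hu_B=\min\big\{F^{2-2\sigma}R_1^\sigma,\;\;G^hF^{2-2\sigma-3h/2}R_1^\sigma\big\}.\tag{1}
$$

Induction gives $u_B=F^{2-2\sigma}R_1^\sigma$, which proves (1) for flexible policies.

For prescheduled policies, let $h_1=h_2=0$ and $h_j=1+h_{j-2}/4$, so that $h_B=h$. We show that $v_j=\lambda^{h_j}u_j$. If $\Lambda\ge1$, then $v_j=u_j$ for all $j$. Otherwise the inductive hypothesis gives

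$$
v_j=\lambda^{\max\{h_{j-1}/2,\;1+h_{j-2}/4\}}u_j=\lambda^{h_j}u_j,
$$

because $h_{j-1}<4/3$. This proves (1), and the scaling claim follows.

Since $h\le\frac43(1-\sigma)$, both exponents of $F$ in (1) are nonnegative. So $T\le H$ holds exactly when both terms are at least $T$ under both substitutions $F=\alpha$ and $F=\beta$. We have

$$
W(k)^{2-\sigma}=Tk^{1-\sigma},\qquad \frac{G}{\alpha^{3/2}}=\frac{R_2}{R_1}\Big(\frac MK\Big)^{3/4},\qquad \frac G{\beta^{3/2}}=\Big(\frac{R_1}{R_2}\Big)^{1/2}.
$$

With $F=\alpha$, the two conditions are (F2) and (F4). With $F=\beta$, the second condition is (F3), and it implies the first because $R_1\le R_2$. This proves Lemma 3.2. ∎

Under the hypotheses of Remark 4.2, we have $F\ge T^{1/2}$, $G\ge T^{3/4}$, and $R_1\ge1$. Thus (1) gives $H\ge T^{1-\sigma}\ge T/2$, and doubling both targets gives $H\ge T$. ∎

We will also use the following immediate fact:

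$$
\text{if }R_1\ge K\text{ and }t\ge K,\text{ then }f(t)\ge R_1\text{ and }g(t)\ge R_1.\tag{2}
$$

## B Proof of Theorem 4.1

By (F1) and $R_2\le T$, we have $R_1\ge K$. By (2), $K\le R_1\le s_j\le T$ for every $j$. The audit uses at most $s_j+K\le2s_j$ rounds, and the whole batch uses at most $7s_j$. We analyze the final batch as if it were played in full, which can only increase regret.

### B.1 The Pool and Screen Steps

Both models use the following operation. Given predictions $\tilde\mu$ on $P$ and a tolerance $\varepsilon$, to *filter* means to compute $\max_{b\in P}\tilde\mu(b)-\tilde\mu(a)$ for each $a\in P$, and to make this the label of $a$ if it exceeds $4\varepsilon$. Filtering never empties $P$.

**Known marginals.** Work in the span of $\{q_a:a\in P\}$. By the Kiefer–Wolfowitz theorem [12, Theorem 21.1], some distribution $\pi$ on $P$ satisfies

$$
q_a^\top\Big(\sum_b\pi(b)q_bq_b^\top\Big)^{-1}q_a\le M\qquad\text{for all }a\in P.
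$$

In batch $j$, Pool plays each $a\in P$ exactly $\lceil s_j\pi(a)\rceil$ times, for a total of at most $2s_j$ rounds. Let $\hat\theta_j$ be the least-squares fit of these rewards on the vectors $q_{A_t}$, and let $\gamma_j=\sqrt{ML/s_j}$.

In batch $j\ge2$, Screen plays no rounds. It filters once, with $\tilde\mu(a)=\langle q_a,\hat\theta_{j-1}\rangle$ and $\varepsilon=\gamma_{j-1}$.

**Early contexts.** Let $\zeta_j=4\sqrt{M/s_j}+4KL/s_j$. During Pool, an observation of $z$ earns the bonus $(N(z)+1)^{-1/2}$, where $N(z)$ counts the earlier occurrences of $z$ in this step. Take the actions of $P$ in turn. Play each until its number of plays $n$ and its collected bonus $b$ first satisfy

$$
n\zeta_j\ge b+2L.
$$

When the rewards arrive, let $\hat\theta_j(z)$ be the average reward at $z$ in this step, or $0$ if $z$ did not occur. Let $\gamma_j=3\sqrt L\,\zeta_j$.

This step always takes fewer than $2s_j$ rounds. The total bonus in its first $n$ rounds is at most $2\sqrt{Mn}$, so the stopping rule gives $(n-K)\zeta_j\le2\sqrt{Mn}+2KL$. If $n\ge2s_j\ge2K$, this would imply $\zeta_j\le4\sqrt{M/n}+4KL/n<\zeta_j$.

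In batch $j\ge2$, Screen makes $\lceil s_j/K\rceil$ sweeps, each of which plays every current member of $P$ once. After sweep $i$ it filters with tolerance $\varepsilon_i=\gamma_{j-1}+\sqrt{L/i}$. The prediction $\tilde\mu(a)$ is the average of $\hat\theta_{j-1}(Z)$ over the $i$ plays of $a$. Neither step needs the rewards of the current batch to choose its actions.

### B.2 Number of Batches

A batch with $s_j=T$ is the last one. It therefore suffices to show that the recursion without the cap $T$ gives $s_B\ge T$. For a prescheduled policy, $s_B=v_B=H\ge T$.

For a flexible policy, $s_B=u_B\ge H$ unless the test rejects after some batch $i\le B-1$. Batch 1 has no positive labels, so $i\ge2$. Then $s_{i+1}=\lambda u_{i+1}$. The test rejects at most once, and $f(\lambda t)\ge\lambda f(t)$. Hence $s_B\ge\lambda u_B=H\ge T$.

### B.3 Concentration

Fix an optimal action $a^*$. In every environment, Hoeffding's inequality gives

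$$
|\hat\mu_j(a)-\mu_a|\le w_j(a)\tag{3}
$$

except with probability $2e^{-2L}=2T^{-4}$ for each audited action.

In a benign environment we also claim that, for each $a$ that is in $P$ during Pool,

$$
|\langle q_a,\hat\theta_j\rangle-\mu_a|\le\gamma_j,\tag{4}
$$

except with total probability $O(T^{-2})$ per batch.

With known marginals, condition on the start of the batch. Then $\langle q_a,\hat\theta_j\rangle$ is an unbiased linear combination of independent rewards, whose squared coefficients sum to at most $M/s_j$. Hoeffding's inequality gives (4).

With early contexts, the rewards at successive occurrences of $z$ are i.i.d. with mean $\theta(z)$. Let $N(z)$ now denote the final count. Hoeffding's inequality and a union bound over contexts and counts give

$$
|\hat\theta_j(z)-\theta(z)|\le\sqrt{2L/(N(z)+1)}\qquad\text{for all }z,
$$

except with probability $O(T^{-2})$.

Let $r_i\in[0,1]$ be the bonuses earned by $a$, and let $\bar r_i$ be their conditional means. Since $e^{-r}\le1-r/2$ on $[0,1]$, the process $\exp\sum_i(\bar r_i/2-r_i)$ is a supermartingale. By Ville's inequality, except with probability $e^{-2L}$, we have $\sum_i\bar r_i\le2(b+2L)\le2n\zeta_j$ when $a$ stops. Bonuses only decrease over time, so

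$$
\sum_zq_a(z)(N(z)+1)^{-1/2}\le2\zeta_j.
$$

The last two displays imply (4). Hoeffding's inequality also places each prediction in sweep $i$ within $\sqrt{L/i}$ of $\langle q_a,\hat\theta_{j-1}\rangle$, except with total probability $O(T^{-2})$.

All these failures contribute $O(B/T)$ to regret, and we exclude them from now on. In a benign environment, every filter then has $|\tilde\mu-\mu|\le\varepsilon$ on $P$. In any environment, (3) implies that $a^*$ is never eliminated and that every survivor of batch $j$ satisfies

$$
\Delta_a\le2w_j(a)+2w_j(a^*).\tag{5}
$$

### B.4 Benign Environments

We show by induction that $a^*\in P$, that the test does not reject, and that every positive label satisfies

$$
D_a/2\le\Delta_a\le3D_a/2.\tag{6}
$$

Suppose that $a^*\in P$ before a filter. Each computed difference is within $2\varepsilon$ of the corresponding gap. Thus $a^*$ stays in $P$, each new label satisfies (6) before truncation, and each action left in $P$ has gap at most $6\varepsilon$.

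An action newly labelled in batch $j$ was in $P$ during the previous audit, as was $a^*$. By (5), its label is at most $2\Delta_a\le8\sqrt L\,\delta_{j-1}$. So truncation has no effect.

Finally, $w_j(a^*)\le w_j(a)$ for every audited $a$, because $a^*$ has label zero. By (5) and (6), every survivor has $D_a\le8w_j(a)$. The test passes, which completes the induction.

Batch 1 costs at most $7R_1$. In batch $j\ge2$, the audits of labelled actions cost at most

$$
\sum_{a:D_a>0}\Big(\frac{R_1}{KD_a}+1\Big)\Delta_a\le\frac32R_1+K\le\frac52R_1.
$$

Every other play is of an action currently in $P$. With known marginals, these plays cost at most $42s_j\gamma_{j-1}\le42\sqrt L\,R_1$, since $s_j\le R_1\sqrt{s_{j-1}/M}$.

With early contexts, the first sweep costs at most $K$, and sweep $i+1$ costs at most $6K\varepsilon_i$. Each later play from $P$ costs at most $6(\gamma_{j-1}+\sqrt{KL/s_j})$. The total is at most

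$$
C\Big(K+s_j\gamma_{j-1}+\sqrt{KLs_j}\Big)\le C\Big(K+\sqrt L\,R_1+L^{3/2}\frac{KT}{R_1}+\sqrt{KLT}\Big)\le CL^{3/2}R_1,
$$

where the last step uses (F5). Summing over batches proves the benign bound.

### B.5 Arbitrary Environments

Let $\varphi=K/R_1$, and let $\omega_j$ be the largest $w_j(a)$ among the survivors of batch $j$. By (5), batch $j+1$ costs at most $28s_{j+1}\omega_j$. By the definition of the audit,

$$
w_j(a)\le\sqrt L\max\{\delta_j,\sqrt{\varphi D_a}\}.\tag{7}
$$

*Suppose that the test does not reject after batch $j$.* This includes $j=1$ and all batches after a rejection. Every survivor has $D_a\le8w_j(a)$, so (7) gives $w_j(a)\le\max\{\sqrt L\,\delta_j,8L\varphi\}$. Therefore

$$
\omega_j\le8L\max\{\delta_j,\varphi\},\qquad D_a\le64L\max\{\delta_j,\varphi\}\ \text{ for every survivor }a.\tag{8}
$$

*Suppose that the test rejects after batch $j\ge2$.* Every label in that audit was at most $64L\max\{\delta_{j-1},\varphi\}$. For old labels this follows from (8), and for new labels from truncation. By (7),

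$$
\omega_j\le8L\max\big\{\delta_j,\ \varphi,\ \sqrt{\varphi\delta_{j-1}}\big\}.
$$

In both cases, $s_{j+1}\delta_j\le f(s_j)\delta_j\le R_2$ and $s_{j+1}\varphi\le KT/R_1\le R_2$. In the second case, the Resize step also ensures that

$$
s_{j+1}\sqrt{\varphi\delta_{j-1}}\le g(s_{j-1})\sqrt{\varphi\delta_{j-1}}=R_2.
$$

Hence each batch after the first costs at most $224LR_2$. The first costs at most $7R_1$. ∎

## C Proof of Theorem 5.1

Fix a policy realizing $(R_1,R_2)$ with $R_2\le2^{-14}T$.

### C.1 The Hard Environments

There are $M-1\ge2$ *leaders*, and leader $i$ always produces context $i$. The remaining $K-M+1\ge K/2$ actions form the *crowd*, and they always produce context $M$. Rewards are Bernoulli with means in $[1/4,3/4]$. Such an environment is benign whenever all crowd means are equal.

Let $\mathbb P_\Delta$ refer to the benign environment in which the leaders have mean $1/2$ and the crowd has mean $1/2-\Delta$.

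Contexts are the same function of the action throughout this family. In either feedback model, the actions of a batch are therefore determined at its start. Call an event *settled by batch $j$* if it is determined by the policy's random seed and the rewards up to $\tau_j$. Let $N_a(t)$ count the plays of $a$ up to time $t$. Both $\tau_{j+1}$ and $N_a(\tau_{j+1})$ are settled by batch $j$.

**Lemma C.1.** Let two environments of this family differ only in the mean of $a$, by $\varepsilon$. If $E$ is settled by batch $j$ and $E\subseteq\{N_a(\tau_j)\le n\}$, then its probabilities in the two environments differ by at most $2\varepsilon\sqrt n$.

*Proof.* Draw an i.i.d. sequence of rewards for each action in advance. The indicator of $E$ is a function of the seed, the sequences of the other actions, and the first $\lfloor n\rfloor$ rewards of $a$. Each of the latter contributes KL divergence at most $16\varepsilon^2/3$. Apply Pinsker's inequality. ∎

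**Lemma C.2.** (i) $R_1R_2\ge2^{-14}KT$, and hence $R_1\ge K$.

(ii) For $\eta\in(0,1]$, we have $\mathbb P_\Delta(\tau_1>16R_1/\eta)\le\eta$.

*Proof.* (i) Set $\Delta=16R_2/T$ and $n=4R_1/(K\Delta)\le T/4$. Under $\mathbb P_\Delta$, some crowd action $a$ has expected count at most $2R_1/(K\Delta)$. Thus $\mathbb P_\Delta(N_a(T)\le n)\ge1/2$.

Raise the mean of $a$ by $2\Delta$. By Lemma C.1, this probability falls by at most $4\Delta\sqrt n=32\sqrt{R_1R_2/(KT)}$. If (i) failed, it would remain at least $1/4$. The regret would then be at least $\frac14\cdot\frac{3T}4\Delta=3R_2$, a contradiction.

(ii) The actions of the first batch have the same law throughout the family. Suppose that the event has probability greater than $\eta$. For one of the first two leaders, with probability greater than $\eta/2$ the event occurs and that leader receives at most half of the batch. Raise its mean to $3/4$. The resulting environment is benign and has regret greater than $\frac\eta2\cdot\frac14\cdot\frac{8R_1}\eta=R_1$. ∎

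### C.2 One Step and Two Steps

**Lemma C.3.** Let $1\le j<B$, $t\ge K$, $\eta\in(0,1]$, and $0\le\Delta\le\frac\eta{100}\sqrt{K/t}$. Then

$$
\mathbb P_\Delta\big(\tau_j\le t,\ \ \tau_{j+1}>2^{11}\eta^{-2}f(t)\big)\le\eta.
$$

*Proof.* Call the event $E$, and suppose that $\mathbb P_\Delta(E)>\eta$. Let $Q$ be the set of leaders if $f(t)=R_1\sqrt{t/M}$, and the crowd otherwise. Put $m=|Q|\ge2$. For $a\in Q$, define

$$
E_a=E\cap\{N_a(\tau_j)\le4t/m\}\cap\{N_a(\tau_{j+1})\le\tau_{j+1}/2\}.
$$

On $E$, at most $m/4$ actions fail the first count condition, and at most $1\le m/2$ fails the second. Some $a\in Q$ therefore has $\mathbb P_\Delta(E_a)>\eta/4$.

Raise its mean by $2\varepsilon$, where $\varepsilon=\frac\eta{64}\sqrt{m/t}$. If $Q$ is the crowd, then $\Delta\le\varepsilon$. In either case, $a$ is now better than every other action by at least $\varepsilon$. The event $E_a$ is settled by batch $j$, so by Lemma C.1 it still has probability at least $\eta/8$. The regret is at least

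$$
\frac\eta8\cdot\varepsilon\cdot2^{10}\eta^{-2}f(t)=2\sqrt{m/t}\,f(t).
$$

If $Q$ is the set of leaders, the environment is benign and $m\ge M/2$, so this exceeds $R_1$. Otherwise $m\ge K/2$, and it exceeds $R_2$. Both are contradictions. ∎

**Lemma C.4.** Let $1\le j\le B-2$, and suppose that $\tau_{j+2}$ is settled by batch $j$. Let $t\ge K$, $\eta\in(0,1]$, and $\Delta=\frac\eta{100}\sqrt{K/t}$. Then

$$
\mathbb P_\Delta\big(\tau_j\le t,\ \ \tau_{j+2}>2^{18}\eta^{-3}g(t)\big)\le\eta.
$$

For a prescheduled policy, the hypothesis holds for every $j$. For a flexible policy, it holds for $j=B-2$, since $\tau_B=T$.

*Proof.* Call the event $E$, and suppose that $\mathbb P_\Delta(E)>\eta$. Put

$$
n_1=\frac{8t}K,\qquad n_2=\frac{16R_1}{\eta K\Delta},\qquad\text{so that}\qquad \sqrt{n_2}=\frac{40\,g(t)}{\eta R_2}.
$$

*Step 1: some crowd action is undersampled.* The regret under $\mathbb P_\Delta$ is at most $R_1$. By Markov's inequality, the crowd receives more than $2R_1/(\eta\Delta)$ plays with probability at most $\eta/2$. On the rest of $E$, at most $K/8$ crowd actions have $N_a(\tau_j)>n_1$, and at most $K/8$ have $N_a(\tau_{j+1})>n_2$. The crowd has at least $K/2$ members. Hence, for some crowd action $a$, the event

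$$
E_a=E\cap\{N_a(\tau_j)\le n_1\}\cap\{N_a(\tau_{j+1})\le n_2\}
$$

has probability greater than $\eta/4$. This event is settled by batch $j$.

*Step 2: it remains undersampled when it ties the leaders.* Raise the mean of $a$ to $1/2$, and call the resulting law $\mathbb P'$. By Lemma C.1 at batch $j$,

$$
\mathbb P'(E_a)\ge\eta/4-2\Delta\sqrt{n_1}\ge\eta/8.
$$

*Step 3: the tie is not resolved in time.* Split $E_a$ according to whether $N_a(\tau_{j+2})\le\tau_{j+2}/2$. Both parts are settled by batch $j+1$, and one has $\mathbb P'$-probability at least $\eta/16$.

Let $\varepsilon=\eta/(64\sqrt{n_2})$, which is below $1/4$ because $R_1\ge K$. Give $a$ the mean $1/2+\varepsilon$ if it is played at most half of the time on the chosen part, and $1/2-\varepsilon$ otherwise. By Lemma C.1 at batch $j+1$, that part retains probability at least $\eta/32$. On it, at least $\tau_{j+2}/2$ plays have gap at least $\varepsilon$. The regret is therefore at least

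$$
\frac\eta{32}\cdot\varepsilon\cdot2^{17}\eta^{-3}g(t)=\frac85R_2,
$$

a contradiction. ∎

### C.3 Combining the Steps

Let $\eta_j=2^{-(B-j+2)}$ and $\kappa_j=2^{28}\eta_j^{-4}$ for $1\le j\le B$. Then $\sum_j\eta_j<1/2$ and $\kappa_B=2^{36}$. Moreover, whenever the indices are defined,

$$
\kappa_1\ge16/\eta_1,\qquad\kappa_j\ge2^{11}\eta_j^{-2}\kappa_{j-1}^{1/2},\qquad\kappa_j\ge2^{18}\eta_j^{-3}\kappa_{j-2}^{1/4}.\tag{9}
$$

By (2) and Lemma C.2(i), all $u_j$ and $v_j$ are at least $K$. We show that $T\le2^{38}H$.

**Prescheduled policies.** Put $t_j=\kappa_jv_j$. By (9), the probability that $j$ is the first index with $\tau_j>t_j$ is at most $\eta_j$. For $j=1$, this is Lemma C.2(ii). If $v_j=f(v_{j-1})$, it follows from Lemma C.3 with $\Delta=0$. If $v_j=g(v_{j-2})$, it follows from Lemma C.4.

These lemmas use different environments, but the schedule has the same law in all of them. With positive probability no such index exists, so $T=\tau_B\le2^{36}v_B$.

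**Flexible policies.** Put $t_j=\kappa_ju_j$. The same argument under $\mathbb P_0$, using only Lemmas C.2(ii) and C.3, gives $T\le2^{36}u_B$. It remains to prove that $T\le2^{38}g(u_{B-2})$ when $B\ge3$.

Recall that $f(t)=F\sqrt t$, and note that $F^2\ge R_1^2/K\ge u_1$. Thus $(u_j)$ is nondecreasing, and $u_{j+1}/u_j=F^2/u_{j+1}$.

*Case 1: $u_{B-2}>F^2/64$.* Then $g(u_{B-2})\ge g\big(R_1^2/(64K)\big)\ge R_1R_2/(3K)$, and Lemma C.2(i) gives the claim.

*Case 2: $u_{B-2}\le F^2/64$.* Then $u_{j+1}\ge64u_j$ for all $j\le B-3$. Consequently $t_j/\eta_{j+1}^2=2^{26}\eta_j^{-6}u_j$ is nondecreasing for $j\le B-2$. The single choice

$$
\Delta=\frac{\eta_{B-1}}{100}\sqrt{K/t_{B-2}}
$$

therefore satisfies the hypothesis of Lemma C.3 with $(t,\eta)=(t_j,\eta_{j+1})$ for every $j\le B-3$. It follows that

$$
\mathbb P_\Delta(\tau_{B-2}\le t_{B-2})\ge1-\sum_{j\le B-2}\eta_j>7/8.
$$

Apply Lemma C.4 in this same environment, with $j=B-2$ and $\eta=\eta_{B-1}=1/8$. Since $\tau_B=T$, we must have

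$$
T\le2^{27}g(t_{B-2})=2^{38}g(u_{B-2}).
$$

**Conclusion.** By Lemma 3.2 and Lemma C.2(i), the pair $(2^{38}R_1,2^{38}R_2)$ satisfies (F1)–(F4).

With early contexts, any Bernoulli bandit becomes a benign environment by letting $Z$ encode $Y$. Every policy, even a fully sequential one, has regret at least $\frac1{20}\min\{\sqrt{KT},T\}$ on some $K$-armed Bernoulli bandit [1, Theorem 5.1 and its proof]. Since $R_1<T/20$, this gives $R_1\ge\sqrt{KT}/20$. Hence the scaled pair also satisfies (F5). ∎

## D Proofs of the Corollaries

Suppose that $T\ge K^{2^B}$. Then

$$
W(M)^2\ge T^{2/(2-\sigma)}=T\cdot T^{1/(2^B-1)}\ge KT,
$$

so (F2) implies (F1) and (F5). We also have $W(k)\le\sqrt k\,T^{2/3}$.

**Proof of Corollary 5.2.** First, $R^*\le K^{3/4}T^{2/3}\le T$. At $R_1=W(M)$, condition (F3) becomes

$$
R_2/R_1\ge(K/M)^{(1-\sigma)/(2-2\sigma-h/2)}.
$$

The exponent is $1/2$ if $B=2$, and it is always at most $3/4$ because $h\le\frac43(1-\sigma)$. Condition (F4) holds automatically if $B=2$, and becomes $R_2/R_1\ge(K/M)^{3/4}$ otherwise. Thus $(W(M),R^*)\in\mathcal F$, and Theorem 4.1 applies.

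The converse is immediate if $R_2>2^{-14}T$. Otherwise apply Theorem 5.1. For $B=2$, (F3) gives $R_2\ge cR^*x^{-1/2}$. For $B\ge3$, (F4) gives $R_2\ge cR^*x^{-(2-\sigma-h)/h}$, and $0\le(2-\sigma-h)/h\le1$. ∎

**Proof of Corollary 5.3.** Choose $R_2=R_1\sqrt{K/M}$, scaled so that the flexible reach equals $T$. In the notation of Appendix A, we have $\alpha=\beta$, $\lambda=(K/M)^{-1/4}$, and $T=\lambda u_B$.

By Lemma 3.2, the pair lies in the flexible region $\mathcal F$, and (F3) holds with equality. In particular $R_1\le W(K)$, so $R_2\le KT^{2/3}\le T/K$. Theorem 4.1 gives the first claim.

Now let a prescheduled policy realize $(xR_1,xR_2)$. If $xR_2>2^{-14}T$, then $x>2^{-14}K$ and we are done. Otherwise, Theorem 5.1 and (1) give

$$
(Cx)^{2-\sigma}\lambda^hu_B\ge T=\lambda u_B,
$$

where $h$ is the prescheduled exponent. Since $B\ge5$, we have $h\ge5/4$. Hence $(Cx)^{2-\sigma}\ge(K/M)^{1/16}$, and so $Cx\ge(K/M)^{1/32}$. ∎
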